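\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Log-Linear Time Sequential Optimal Calibration for Quantized Isotonic L2 Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Gokcesu and Gokcesu that an optimal quantized isotonic L2 calibration can be updated in $O(K\log N)$ time per unordered sample, where $N$ counts the samples and $K$ bounds the number of steps in the partial solutions. The proof covers their algorithm, with the same $K$, for finite and infinite quantization sets. Optimality follows from one exchange argument, which takes the median of three numbers and never refers to the unquantized solution. The running time follows from the fact that four consecutive nodes of the merging tree have at most three parents.
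\end{abstract}

\section{Introduction}

A learning model often ranks its inputs well even though its scores are poor numerical estimates. Calibration corrects the scores by passing them through a fitted mapping. The mapping may be a sigmoid \cite{platt}, which fixes its shape in advance, or it may be constant on bins \cite{binning}, which must then be chosen. Isotonic regression asks only that it be monotone \cite{zadrozny}.

The classical isotonic solver is the pool adjacent violators algorithm (PAVA) \cite{ayer}. It has been extended to convex losses and to integer outputs \cite{goldstein,best,ahuja}, and it can be run on consecutive pieces of the data whose solutions are then merged \cite{kearsley}. Updating its output is harder, since a new sample in the middle of the score order can break up groups that were already pooled.

Gokcesu and Gokcesu \cite{source} study this update problem when the outputs lie in a quantization set $\Q$. They keep partial solutions in a merging tree, which they had introduced for binary outputs in \cite{binary}. Their main result \cite[Theorem 3]{source} is an update time of $O(K\log N)$, where $K$ bounds the number of groups in a partial solution. Two other known techniques give related bounds but not this one. Optimizing each threshold separately \cite{jordan}, with one tree from \cite{binary} per threshold, costs $O(|\Q|\log N)$, and $|\Q|$ may be much larger than $K$ or infinite. Dynamic convex hulls \cite{overmars}, adapted to cumulative sums in \cite{tatti}, cost $O(\log^2N)$, which is worse for small $K$.

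The argument in \cite{source} reaches its joining rule through seven statements. It begins with a six-case comparison of two samples and extends it to groups. It then shows that rounding the unquantized optimum is optimal. Finally, it argues that groups with equal rounded values stay equal as samples are appended. The tree needs this last property for samples added on either side.

We replace this chain with a single invariant: on a group, every monotone mapping can be replaced, at no extra loss, by a constant \emph{between its extreme values on the group}. Specifying where the constant lies makes the induction immediate. The invariant mentions no sample outside the group, so nothing has to be proved about later arrivals. We also derive the depth of the tree and the number of updated nodes from one observation. The algorithm is that of \cite{source}, and the idea of improving a mapping by equalizing two adjacent values is classical; \cite[Lemma 1]{source} is an instance of it. Our contribution is the shorter analysis, which relies on no outside result.

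Section~\ref{sec:prob} fixes the setting. Section~\ref{sec:optimal} proves that joining groups gives an optimal mapping. Section~\ref{sec:sequential} describes the sequential algorithm and proves the theorem.

\section{Problem Definition}\label{sec:prob}

Sample $n\in\{1,\ldots,N\}$ has a score $x_n\in\R$, a target $y_n\in\R$ and a weight $\alpha_n>0$. The scores arrive in any order and may repeat. The quantization set $\Q\subseteq\R$ is nonempty and closed; without closedness, even one sample may have no optimal fit. Let $\rho(t)$ be a point of $\Q$ nearest to $t$, with ties broken by a fixed rule. As is implicit in \cite{source}, arithmetic, comparisons and evaluations of $\rho$ take constant time.

\begin{definition}\label{def:problem}
Let $\Omega_Q$ be the class of nondecreasing mappings $C:\R\to\Q$. For a set $B$ of samples, let
\begin{align}
L_B(C)=\sum_{n\in B}\alpha_n\bigl(y_n-C(x_n)\bigr)^2 .
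\end{align}
A mapping is optimal for $B$ if it minimizes $L_B$ over $\Omega_Q$.
\end{definition}

The goal is to hold, after each arrival, a mapping that is optimal for all the samples received.

For nonempty $B$, define its weight, mean and value by
\begin{align*}
\alpha_B=\sum_{n\in B}\alpha_n, && y_B=\frac{1}{\alpha_B}\sum_{n\in B}\alpha_ny_n, && z_B=\rho(y_B).
\end{align*}
A constant $c$ has loss $L_B(c)=\alpha_B(c-y_B)^2+L_B(y_B)$. This is convex in $c$, and $z_B$ minimizes it over $\Q$. Hence, if $a\in\Q$ and $c$ lies between $a$ and $z_B$, endpoints included, then
\begin{align}
L_B(c)\leq\max\{L_B(a),L_B(z_B)\}=L_B(a).\label{eq:toward}
\end{align}

\section{From Groups to an Optimal Quantized Monotone Mapping}\label{sec:optimal}

\subsection{Joining Two Groups}

We write $A<B$ if every score in $A$ is smaller than every score in $B$.

\begin{definition}\label{def:group}
A nonempty set $B$ of samples is a group if, for every $C\in\Omega_Q$, there is a constant $c\in\Q$ with
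\begin{align*}
\min_{n\in B}C(x_n)\leq c\leq\max_{n\in B}C(x_n) &&\text{and}&& L_B(c)\leq L_B(C).
\end{align*}
\end{definition}

Samples that share one score form a group, since every $C$ is already constant on them. Larger groups come from the next lemma.

\begin{lemma}\label{lem:join}
If $A<B$ are groups and $z_A\geq z_B$, then $A\cup B$ is a group.
\begin{proof}
Fix $C\in\Omega_Q$, and let $a$ and $b$ be the constants that Definition~\ref{def:group} gives for $A$ and $B$. Since $C$ is nondecreasing,
\begin{align*}
\min_{n\in A\cup B}C(x_n)\leq a\leq b\leq\max_{n\in A\cup B}C(x_n).
\end{align*}
Let $c\in\Q\cap[a,b]$ be the median of $a$, $b$ and $z_A$. Either $c=a$ or $a<c\leq z_A$, so $c$ lies between $a$ and $z_A$. Either $c=b$ or $z_B\leq z_A\leq c<b$, so $c$ lies between $b$ and $z_B$. By \eqref{eq:toward},
\begin{align*}
L_{A\cup B}(c)\leq L_A(a)+L_B(b)\leq L_{A\cup B}(C),
\end{align*}
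as required.
\end{proof}
\end{lemma}

\subsection{Optimal Staircases and Their Linear Time Merger}

\begin{definition}\label{def:staircase}
A staircase of a set $S$ of samples is a partition of $S$ into groups $B_1<\cdots<B_I$ with $z_{B_1}<\cdots<z_{B_I}$.
\end{definition}

A staircase represents a mapping $C^*\in\Omega_Q$, which starts at $z_{B_1}$ and steps up to $z_{B_i}$ at the smallest score of $B_i$. This mapping is optimal for $S$. Indeed, given $C\in\Omega_Q$, let $c_i$ be its constant on $B_i$ from Definition~\ref{def:group}. Then
\begin{align}
L_S(C)\geq\sum_{i}L_{B_i}(c_i)\geq\sum_{i}L_{B_i}(z_{B_i})=L_S(C^*).\label{eq:optimal}
\end{align}

We store a staircase as a doubly linked list. The record of a group holds its extreme scores, its weight and its mean, so two records can be joined in $O(1)$ time.

\begin{lemma}\label{lem:merge}
Let $S<T$ have staircases with at most $K$ groups each. Concatenate copies of them, and join adjacent groups $A<B$ with $z_A\geq z_B$, in any order, until no such pair remains. This gives a staircase of $S\cup T$ in $O(K)$ time.
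\begin{proof}
The parts remain groups by Lemma~\ref{lem:join}, and their values strictly increase at the end. There are fewer than $2K$ joins. Since the values increase along each input list, the first join can only be where the lists meet, and each later join must involve the group just formed. Each join is therefore found in $O(1)$ time.
\end{proof}
\end{lemma}

\begin{remark}
This is the merger of \cite{source}, where the rule is to join if $y_A\geq y_B$ or $z_A=z_B$. That rule is equivalent to $z_A\geq z_B$ because rounding to a nearest point is nondecreasing.
\end{remark}

\section{The Log-Linear Time Sequential Algorithm}\label{sec:sequential}

We now restate the merging tree of \cite{source}, whose nodes are called sets there. The tree is ordered and arranged in levels. Level $1$ has one leaf for each distinct score, in increasing order, and the top level holds only the root. Each node above level $1$ has one child or two adjacent children on the level below. The tree satisfies the following \emph{balance condition}:
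\begin{center}
\emph{No two adjacent nodes of a level are both only children.}
\end{center}
Each node is linked to its parent, its children and its neighbors on its level. It stores the largest score and a staircase of the samples below it. The staircase of a leaf is a single group.

The first sample creates one leaf. For each later sample, we locate its score by descending from the root. If the score is already present, we add the sample to that leaf. Otherwise, we place a new leaf $u$ on level $1$ and attach it as follows.
\begin{enumerate}
\item If $u$ is on the level of the root, give the two a common parent, which becomes the root, and stop.\label{step:root}
\item If $u$ lies between two siblings, let $u$ replace the right one as a child of their parent, and let $v$ be the displaced node. Otherwise, let $v=u$.\label{step:displace}
\item If a neighbor of $v$ is an only child, make $v$ its sibling and stop. Otherwise, give $v$ a new parent of its own, and return to Step~\ref{step:root} with that parent as $u$.\label{step:up}
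\end{enumerate}
The tree stays ordered because $v$ never lies between two siblings. The balance condition is kept because a node becomes an only child only if neither neighbor is one.

Call a node \emph{stale} if it is the leaf of the new sample, was given a child in these steps, or is an ancestor of such a node. Every other node has the same subtree and samples as before. To finish the update, we recompute the stale nodes from the bottom up. The leaf updates its single record, a node with one child copies the child's staircase, and a node with two children merges theirs by Lemma~\ref{lem:merge}.

\subsection{Complexity Analysis}

We assume $N\geq2$.

\begin{lemma}\label{lem:tree}
The tree has $O(\log N)$ levels and $O(N)$ nodes. Each sample makes at most three nodes stale on each level.
\begin{proof}
Any four consecutive nodes of a level include two siblings, since otherwise the middle two would both be only children. Thus, four consecutive nodes have at most three parents.

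A level below the root has $m\geq2$ nodes, so by the balance condition it contains a sibling pair. It therefore contains at least $\max\{1,\lfloor m/4\rfloor\}\geq m/7$ sibling pairs, and the next level has at most $6m/7$ nodes. This proves the first claim.

For the second, we show by induction that the stale nodes of a level lie among at most three consecutive nodes. Level $1$ has one stale node. Suppose the claim holds on level $k$. If Step~\ref{step:displace} displaced a node on this level, that node is adjacent to the stale node $u$. So the stale nodes and the displaced node lie among at most four consecutive nodes. Every stale node of level $k+1$ is a parent of one of these, and these parents are at most three consecutive nodes.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:main}
After every sample, the root holds an optimal quantized monotone mapping for the $N$ samples received. The update takes $O(K\log N)$ time in the worst case, where $K$ is an upper bound on the number of groups in the staircase of a node.
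\begin{proof}
Being a staircase of a set depends only on the samples in that set, so the nodes that are not stale keep valid staircases. The stale nodes receive valid ones by Lemma~\ref{lem:merge}. By \eqref{eq:optimal}, the mapping at the root is optimal.

Locating the score and attaching the new nodes take $O(1)$ time per level. By Lemma~\ref{lem:tree}, there are $O(\log N)$ levels with at most three stale nodes each. These are found by following parent links, and each is recomputed in $O(K)$ time by Lemma~\ref{lem:merge}.
\end{proof}
\end{theorem}

\begin{remark}
The values in a staircase are distinct points of $\Q$ between $\rho(\min_ny_n)$ and $\rho(\max_ny_n)$, so the number of such points is always a valid $K$. In particular, for $\Q$ of fixed cardinality, the algorithm takes $O(\log N)$ time per sample, and its $O(N)$ nodes occupy $O(N)$ space.
\end{remark}

\subsection{Linear Space for Every Quantization Set}

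The proof of the theorem is complete. We add that the space can be kept linear even when $K$ grows, by the device of Overmars and van Leeuwen \cite{overmars} of storing only what each merger discards.

\begin{proposition}
The algorithm can be implemented in $O(N)$ space, with a constant independent of $K$, and in $O(K\log N)$ time per sample. Here $K$ bounds the staircases both before and after the update.
\begin{proof}
Keep a staircase only at the root. A merger with $j\geq1$ joins replaces $j+1$ consecutive input groups by one. Let its node store these groups and their position, and let every inner node store the lengths of its input lists. From a node's staircase, we can then recover those of its children in $O(K)$ time. Each join lowers the number of groups by one, so the whole tree records fewer than $N$ joins and occupies $O(N)$ space.

When a sample arrives, first run Steps~\ref{step:root}--\ref{step:up}, which use no staircases, and remember the old links. The old parent of a stale or displaced node is stale. So we can undo the old mergers at the stale nodes from the top down, and this supplies every staircase that the recomputation needs. Then recompute as before, discarding each list once it has been used. This adds $O(K)$ time per stale node. Apart from the copy being made, the lists held at any moment belong to disjoint sets of samples, so they also occupy $O(N)$ space.
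\end{proof}
\end{proposition}

\begin{thebibliography}{99}

\bibitem{platt}
J.~C. Platt, ``Probabilistic outputs for support vector machines and comparisons to regularized likelihood methods,'' in \emph{Advances in Large Margin Classifiers}. MIT Press, 1999, pp. 61--74.

\bibitem{binning}
B.~Zadrozny and C.~Elkan, ``Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers,'' in \emph{Proc. ICML}, 2001, pp. 609--616.

\bibitem{zadrozny}
B.~Zadrozny and C.~Elkan, ``Transforming classifier scores into accurate multiclass probability estimates,'' in \emph{Proc. KDD}, 2002, pp. 694--699.

\bibitem{ayer}
M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman, ``An empirical distribution function for sampling with incomplete information,'' \emph{Ann. Math. Statist.}, vol.~26, pp. 641--647, 1955.

\bibitem{goldstein}
A.~J. Goldstein and J.~B. Kruskal, ``Least-squares fitting by monotonic functions having integer values,'' \emph{J. Amer. Statist. Assoc.}, vol.~71, pp. 370--373, 1976.

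\bibitem{best}
M.~J. Best, N.~Chakravarti, and V.~A. Ubhaya, ``Minimizing separable convex functions subject to simple chain constraints,'' \emph{SIAM J. Optim.}, vol.~10, pp. 658--672, 2000.

\bibitem{ahuja}
R.~K. Ahuja and J.~B. Orlin, ``A fast scaling algorithm for minimizing separable convex functions subject to chain constraints,'' \emph{Oper. Res.}, vol.~49, pp. 784--789, 2001.

\bibitem{kearsley}
A.~J. Kearsley, R.~A. Tapia, and M.~W. Trosset, ``An approach to parallelizing isotonic regression,'' in \emph{Applied Mathematics and Parallel Computing}. Physica-Verlag, 1996, pp. 141--147.

\bibitem{source}
K.~Gokcesu and H.~Gokcesu, ``A log-linear time sequential optimal calibration algorithm for quantized isotonic L2 regression,'' arXiv:2206.00744, 2022.

\bibitem{binary}
K.~Gokcesu and H.~Gokcesu, ``Optimally efficient sequential calibration of binary classifiers to minimize classification error,'' arXiv:2108.08780, 2021.

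\bibitem{jordan}
A.~I. Jordan, A.~M\"uhlemann, and J.~F. Ziegel, ``Optimal solutions to the isotonic regression problem,'' arXiv:1904.04761, 2019.

\bibitem{overmars}
M.~H. Overmars and J.~van Leeuwen, ``Maintenance of configurations in the plane,'' \emph{J. Comput. System Sci.}, vol.~23, pp. 166--204, 1981.

\bibitem{tatti}
N.~Tatti, ``Maintaining AUC and $H$-measure over time,'' arXiv:2112.06160, 2021.

\end{thebibliography}
\end{document}
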